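\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\gsr}{\boldsymbol{\rho}}
\newcommand{\jsr}{\hat{\boldsymbol{\rho}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Robust periodic stability implies uniform exponential stability for switched bounded operators on every Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

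\begin{abstract}
We prove three statements about finitely many bounded operators on a real or complex Banach space. No compactness is assumed.
\begin{enumerate}
\item[(1)] A discrete-time Markovian jump linear system is uniformly exponentially stable exactly when its periodic switching laws stay stable under all sufficiently small constant perturbations of the operators. The Gel'fand--Berger--Wang formula is false in this generality. We prove a robust version of it, which uses only perturbations of finite rank, and deduce that the formula itself holds on a residual set of systems.
\item[(2)] If the switching is unconstrained and the operators have norm at most $L$, where $L\ge1$, then stability of the laws of period at most $(2L/\eps)^C$ under all perturbations of size $\eps\le1$ already implies uniform exponential stability. The constant $C$ is absolute. In particular, for matrices the bound does not depend on the dimension.
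\item[(3)] Both criteria have counterparts for linear differential equations with bounded coefficients and unconstrained switching.
\end{enumerate}
The proofs combine a trace inequality with a polynomial method from the reconstruction of words from their subsequences.
\end{abstract}

\begin{keyword}
Markovian jump linear system\sep Banach space\sep robust periodic stability\sep joint spectral radius\sep Gel'fand--Berger--Wang formula\sep finite-rank perturbation.

\medskip
\MSC[2020] Primary 93D09\sep 47A13; Secondary 93C30\sep 47A55\sep 34G10\sep 15A60.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

This paper asks whether the periodic switching laws of a linear system determine its uniform stability when the state space has large or infinite dimension.

Throughout, $X\ne\{0\}$ is a Banach space over $\mathbb{K}=\mathbb{R}$ or $\mathbb{C}$, and $\mathcal{B}(X)$ is its algebra of bounded operators. The spectral radius of $T\in\mathcal{B}(X)$ is $\rho(T)=\lim_n\|T^n\|^{1/n}$. Spectra of real operators are taken in the complexification. We fix $K\ge2$, and for tuples $\A=(A_1,\dotsc,A_K)$ and $\B$ in $\mathcal{B}(X)^K$ we put $\|\B-\A\|=\max_i\|B_i-A_i\|$.

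\subsection{Markovian jump linear systems on a Banach space}\label{sec1.1}

Let $\mathbb{A}\in\{0,1\}^{K\times K}$ have no zero row. It records the transitions of a Markov chain that have positive probability. The associated Markovian jump linear system (MJLS) is
\begin{equation}\label{eq:mjls}
x_n=A_{\sigma(n)}x_{n-1},\qquad x_0\in X,\quad \mathbb{A}_{\sigma(n)\sigma(n+1)}=1\ \text{ for all }n\ge1.
\end{equation}
The switching is \emph{unconstrained} if $\mathbb{A}_{ij}\equiv1$.

A word $w=w_1\dotsm w_n$ has length $|w|=n$. It is \emph{admissible} if $\mathbb{A}_{w_jw_{j+1}}=1$ for $1\le j<n$, and \emph{periodic} if also $\mathbb{A}_{w_nw_1}=1$. We write $A_w=A_{w_n}\dotsm A_{w_1}$ and $A_\varnothing=I$. Let $M(n)$ be the maximum of $\|A_w\|$ over admissible words of length $n$, so that $M(0)=1$. The \emph{joint} and the \emph{generalized spectral radius} under the constraint $\mathbb{A}$ are
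\begin{equation*}
\jsr(\A)=\lim_{n\to\infty}M(n)^{1/n}=\inf_{n\ge1}M(n)^{1/n},\qquad
\gsr(\A)=\sup_{c\ \mathrm{periodic}}\rho(A_c)^{1/|c|}.
\end{equation*}
Clearly $\gsr\le\jsr$, and $\jsr$ is upper semicontinuous. The system (\ref{eq:mjls}) is \emph{uniformly exponentially stable} if $M(n)$ decays exponentially, that is, if $\jsr(\A)<1$.

For $\dim X<\infty$ one has the Gel'fand--Berger--Wang formula
\begin{equation}\label{eq:bw}
\gsr(\A)=\jsr(\A).
\end{equation}
It is due to Berger and Wang \cite{BW} for unconstrained switching and to Dai \cite[Theorem~1.4]{Dai} for general $\mathbb{A}$; Kozyakin \cite{Koz} gave another proof. For unconstrained switching, Shulman and Turovskii extended (\ref{eq:bw}) to compact operators \cite{ST00}. For arbitrary bounded operators, they \cite{ST08} and Morris \cite{Mor} proved that $\jsr=\max\{\gsr,\jsr_\chi\}$, where $\jsr_\chi$ is the growth rate of the measure of noncompactness of the products. This identity gives no lower bound for $\gsr$ when $\jsr_\chi=\jsr$, and (\ref{eq:bw}) can then fail \cite{Gui,Gur,RS}; see Example~\ref{ex}. For H\"older cocycles of invertible operators over hyperbolic systems, Kalinin and Sadovskaya \cite{KS} recover Lyapunov exponents from the norms of periodic products, but their spectral radii do not suffice.

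\subsubsection{Robust periodic stability}

The following notion is Dai's \cite[Definition~1.1]{Dai}, with operators in place of matrices.

\begin{defn}\label{def:robust}
The system (\ref{eq:mjls}) is \emph{robustly periodically stable} if there is $\eps>0$ such that $\rho(B_c)<1$ for every periodic word $c$ and every $\B\in\mathcal{B}(X)^K$ with $\|\B-\A\|\le\eps$.
\end{defn}

Only the $K$ operators are perturbed. The perturbation cannot depend on the time or on the past of the switching law. For matrices, Dai showed that this property is equivalent to uniform exponential stability, by applying (\ref{eq:bw}) to a dilation $\alpha\A$ with $\alpha>1$. Our first result is that the equivalence survives the failure of (\ref{eq:bw}).

\begin{theorem}\label{thm:main}
For every Banach space $X$, every $\A\in\mathcal{B}(X)^K$ and every constraint $\mathbb{A}$, robust periodic stability of $(\ref{eq:mjls})$ is equivalent to uniform exponential stability.
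\end{theorem}

It follows from a replacement for (\ref{eq:bw}) that is valid for all bounded operators. Put
\begin{equation*}
\cN_\eps(\A)=\{\B\colon \|\B-\A\|\le\eps\text{ and every }B_i-A_i\text{ has finite rank}\}.
\end{equation*}

\begin{theorem}[Robust Gel'fand--Berger--Wang formula]\label{thm:formula}
For every Banach space $X$, every $\A\in\mathcal{B}(X)^K$ and every constraint $\mathbb{A}$,
\begin{equation*}
\jsr(\A)=\inf_{\eps>0}\ \sup_{\B\in\cN_\eps(\A)}\gsr(\B).
\end{equation*}
\end{theorem}

\subsubsection{Outline of the proof of Theorem~\ref{thm:formula}}

Take a long word $w$ and a vector $e$ for which $A_we$ is large. We would like to close up this orbit with a small rank-one term sending $A_we$ back to a multiple of $e$. If the term could act just once per period, this would be easy. However, it acts at every occurrence of the perturbed letter, and the resulting contributions may cancel.

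We therefore attach to $w$ a word $y$ of length $k=O(\log|w|)$ that occurs just once in each period of $c=yw$. Next we add $k$ rank-one terms, one for each letter of $y$. They are arranged so that, at order $k$, they contribute to $\tr(B_c-A_c)$ only when they act in the correct cyclic order. This yields a weighted sum over all occurrences of $y$ as a \emph{scattered} subword. One more finite-rank term makes the weights depend on a parameter. The sum becomes a polynomial whose leading coefficient comes from the unique \emph{contiguous} occurrence, and so has no cancellation. A trace inequality bounds this polynomial on a short interval by perturbed spectral radii, and an extremal inequality then bounds its leading coefficient. For suitably chosen lengths the total loss is $e^{o(|w|)}$.

The passage from scattered to contiguous subwords through such polynomials is borrowed from the reconstruction of words; see Krasikov and Roditty \cite{KR} and Chase \cite{Cha}, and Narayanan and Ren \cite{NR} for cyclic words.

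\subsubsection{The Gel'fand--Berger--Wang formula is generic}

\begin{cor}\label{cor:generic}
For every Banach space $X$ and every constraint $\mathbb{A}$, formula $(\ref{eq:bw})$ holds at $\A$ if and only if $\gsr$ is upper semicontinuous at $\A$. It holds on a residual subset of $\mathcal{B}(X)^K$ in the norm topology.
\end{cor}

\begin{proof}
Theorem~\ref{thm:formula} and the upper semicontinuity of $\jsr$ show that $\jsr$ is the upper semicontinuous envelope of $\gsr$. This is the first assertion.

For $\theta>0$ let $U_\theta$ be the interior of $\{\gsr>\jsr-\theta\}$. It remains to show that $U_\theta$ is dense. The countably many functions $\B\mapsto\rho(B_c)$ are upper semicontinuous, so their common points of continuity are dense. Let $\A$ be such a point. If (\ref{eq:bw}) holds at $\A$, then $\A\in U_\theta$. Otherwise Theorem~\ref{thm:formula} gives, for every $\eps>0$, a tuple $\B\in\cN_\eps(\A)$ and a periodic word $c$ with
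\begin{equation*}
\rho(B_c)^{1/|c|}>\max\{\gsr(\A),\ \jsr(\A)-\theta/2\}.
\end{equation*}
Now $B_c-A_c$ has finite rank and $\rho(B_c)>\rho(A_c)$. Hence $\rho(B_c)$ is the modulus of an isolated eigenvalue, and $\rho$ is continuous at $B_c$. For small $\eps$ we also have $\jsr<\jsr(\A)+\theta/2$ near $\B$. Thus $\B\in U_\theta$.
\end{proof}

\subsection{A bound on the periods that is independent of the dimension}\label{sec1.2}

For $d\times d$ matrices, the inequalities of Bochi \cite{Boc} and Breuillard \cite{Bre} estimate $\jsr$ by spectral radii of products of bounded length. Breuillard's length is polynomial in $d$, and any such length must grow with $d$. Allowing perturbations removes the dependence on $d$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ with the following property. Let the switching be unconstrained, let $L\ge1$ and $0<\eps\le1$, and let $\|A_i\|\le L$ for all $i$. If
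\begin{equation*}
\rho(B_c)<1\quad\text{whenever}\quad\|\B-\A\|\le\eps\ \text{ and }\ 1\le|c|\le(2L/\eps)^C,
\end{equation*}
then $(\ref{eq:mjls})$ is uniformly exponentially stable.
\end{theorem}

The bound depends neither on $K$ nor on the dimension or the norm of $X$. As far as we know, it is new even for matrices. We do not optimize $C$. The next example shows that $C\ge1$ is necessary, and that dilations alone cannot prove any of the theorems above.

\begin{example}\label{ex}
This is essentially Guinand's example \cite{Gui}. Let $(t_n)_{n\ge0}$ be the Thue--Morse sequence on $\{1,2\}$. On $\ell^2$ define $A_ie_n=e_{n+1}$ if $t_n=i$, and $A_ie_n=0$ otherwise. Then $\|A_w\|=1$ if $w$ occurs in $(t_n)$, and $A_w=0$ if it does not. So $\jsr(\A)=1$ for unconstrained switching. The sequence contains no cube, so $A_c^3=0$ for every nonempty $c$, and $\gsr(\alpha\A)=0$ for every $\alpha$. Moreover, if $\|\B-\A\|\le\eps$ and $1\le|c|\le1/(5\eps)$, then
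\begin{equation*}
\rho(B_c)^3\le\|B_c^3-A_c^3\|\le(1+\eps)^{3|c|}-1<1.
\end{equation*}
\end{example}

\subsection{Switched linear ordinary differential equations}\label{sec1.3}

For $\A\in\mathcal{B}(X)^K$ and a measurable law $\sigma\colon[0,\infty)\to\{1,\dotsc,K\}$, let $\Phi_{\A,\sigma}(t)$ be the fundamental solution of
\begin{equation}\label{eq:ode}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}

\begin{theorem}\label{thm:ode}
Let $\|A_i\|\le L$ for all $i$, where $L\ge1$, and let $C$ be as in Theorem~\ref{thm:finite}. The following are equivalent.
\begin{enumerate}
\item[$\mathrm{(a)}$] There are $D,\alpha>0$ such that $\|\Phi_{\A,\sigma}(t)\|\le De^{-\alpha t}$ for all measurable $\sigma$ and all $t\ge0$.
\item[$\mathrm{(b)}$] There is $\eps>0$ such that $\rho(\Phi_{\B,\sigma}(T))<1$ whenever $\|\B-\A\|\le\eps$ and $\sigma$ is piecewise constant with period $T>0$.
\item[$\mathrm{(c)}$] There is $\eps\in(0,1]$ such that, with $h=\eps/(8L^2)$,
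\begin{equation*}
\rho\big(e^{hB_{c_N}}\dotsm e^{hB_{c_1}}\big)<1
\end{equation*}
whenever $\|\B-\A\|\le\eps$ and $c$ is a word of length $1\le N\le(2L/\eps)^{6C}$.
\end{enumerate}
\end{theorem}

The perturbations in (b) are needed even in finite dimension \cite{Mor25}.

\subsection{An open question}\label{sec1.4}

For invertible matrices and a mixing constraint, Kassel and Potrie \cite{KP} showed that a uniform gap between two periodic exponents forces a dominated splitting. This suggests a version of Theorem~\ref{thm:main} for saddles, which our method does not give.

\begin{question}
Let the switching be unconstrained. Suppose that for all $\B$ near $\A$ and all nonempty words $c$, the spectrum of $B_c$ misses the unit circle. Must the system have an exponential dichotomy along every two-sided switching law?
\end{question}

\section{The robust Gel'fand--Berger--Wang formula}\label{sec2}

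In this section we prove Theorems~\ref{thm:formula} and \ref{thm:main}. Fix $L\ge1$ with $\|A_i\|\le L$ for all $i$, and set
\begin{equation*}
R_\eps(c)=\sup\{\rho(B_c)\colon\B\in\cN_\eps(\A)\}.
\end{equation*}
For $e\in X$ and $f\in X^*$, the operator $x\mapsto f(x)e$ is written $e\otimes f$. We use two standard consequences of Auerbach's lemma. A subspace of dimension at most $m$ is the range of a projection of norm at most $m$. A closed subspace of codimension at most $m$ is the kernel of a projection of norm at most $m+1$.

\subsection{A trace inequality}\label{sec2.1}

The first lemma needs no bound on resolvents and uses only a real segment of perturbations.

\begin{lemma}\label{lem:trace}
Let $|c|=N$ and $\B\in\cN_\eps(\A)$, and suppose that every $B_i-A_i$ has rank at most $r$. Then
\begin{equation*}
|\tr(B_c-A_c)|\le2\pi rN^2R_\eps(c).
\end{equation*}
\end{lemma}

\begin{proof}
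Fix $R>R_\eps(c)$ and put $\B(t)=\A+t(\B-\A)$. Then $\rho(B(t)_c)<R$ for $0\le t\le1$. From now on we work in the complexification if $X$ is real. By telescoping, the range of $B(t)_c-A_c$ lies in
\begin{equation*}
V=\sum_{j=1}^NA_{c_N}\dotsm A_{c_{j+1}}(B_{c_j}-A_{c_j})X .
\end{equation*}
This space does not depend on $t$, and $\dim V\le rN$. For $0\le t\le1$ and $|z|<1/R$, the operator
\begin{equation*}
(I-zB(t)_c)(I-zA_c)^{-1}=I-z(B(t)_c-A_c)(I-zA_c)^{-1}
\end{equation*}
is injective and maps $V$ into itself. So its determinant $D(t,z)$ on $V$ does not vanish. The function $D$ is holomorphic in $z$ and polynomial of degree at most $rN^2$ in $t$, and $D(0,z)=D(t,0)=1$. Let $G$ be the continuous logarithm of $D$ with $G(0,z)=G(t,0)=0$.

For fixed $z$, factor $D(t,z)=\prod_j(1-t\zeta_j)$. As $t$ runs through $[0,1]$, each factor moves along a segment that misses $0$, so its argument changes by less than $\pi$. Hence $|\operatorname{Im}G(1,z)|\le\pi rN^2$. On the other hand, $G(1,z)=-z\tr(B_c-A_c)+O(z^2)$. For $0<s<1/R$ it follows that
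\begin{equation*}
s\,|\tr(B_c-A_c)|=\frac1\pi\left|\int_0^{2\pi}e^{-\mathrm{i}\theta}\operatorname{Im}G(1,se^{\mathrm{i}\theta})\,d\theta\right|\le2\pi rN^2.
\end{equation*}
Let $s\to1/R$, and then $R\to R_\eps(c)$.
\end{proof}

\subsection{An inequality for polynomials}\label{sec2.2}

The next lemma is a weighted variant of estimates of Borwein, Erd\'elyi and K\'os \cite{BEK}. The device of multiplying a Chebyshev polynomial by factors vanishing at the first few integers appears in \cite{KLS}.

\begin{lemma}\label{lem:poly}
Let $n\ge4$ and $q\ge1$ be integers, and let $\eta\ge0$ and $0<\delta\le1$. Suppose that the complex polynomial $F(z)=\sum_{g=0}^na_gz^{n-g}$ satisfies $|a_g|\le|a_0|e^{q+\eta g}$ for $1\le g\le n$. Then
\begin{equation*}
|a_0|\le6\,(2n^2/\delta)^{\eta n+4\sqrt{nq}\log n}\max_{1-\delta\le z\le1+\delta}|F(z)|.
\end{equation*}
\end{lemma}

\begin{proof}
We first find a polynomial $p$ of degree $d\le\eta n+4\sqrt{nq}\log n$ with
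\begin{equation}\label{eq:p}
p(0)=1,\qquad\sum_{g=1}^n|p(g)|e^{q+\eta g}\le\tfrac12.
\end{equation}
If $q>n/2$, take $p(x)=\prod_{l=1}^n(1-x/l)$. Otherwise let $T_b$ be the Chebyshev polynomial of degree $b=\lceil2\sqrt{nq}\log n\rceil$, and take
\begin{equation*}
p(x)=\Big(1-\frac xn\Big)^{\lceil\eta n\rceil}\ \prod_{l=1}^q\Big(1-\frac xl\Big)\cdot\frac{T_b\big(\frac{n+q-2x}{n-q}\big)}{T_b\big(\frac{n+q}{n-q}\big)}.
\end{equation*}
The degree is as required, and $p$ vanishes at $1,\dotsc,q$. The denominator is at least
\begin{equation*}
\frac12\left(\frac{\sqrt n+\sqrt q}{\sqrt n-\sqrt q}\right)^b\ge\frac12e^{2b\sqrt{q/n}}\ge\frac12n^{4q}.
\end{equation*}
So $|p(g)|\le2e^{-\eta g}n^{-3q}$ for $q<g\le n$. The sum in (\ref{eq:p}) is then at most $2n^{1-2q}\le1/2$.

Put $P(x)=p(n-x)$. Since $|P|\le1$ on $\{0,\dotsc,n\}$, its forward differences satisfy $|\Delta^jP(0)|\le2^j$ for $j\le n$. By (\ref{eq:p}) and Newton's formula $P(x)=\sum_j\Delta^jP(0)\binom xj$,
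\begin{equation*}
\frac{|a_0|}2\le\bigg|\sum_{g=0}^np(g)a_g\bigg|=\bigg|\sum_{j=0}^{\min\{d,n\}}\Delta^jP(0)\frac{F^{(j)}(1)}{j!}\bigg|.
\end{equation*}
Markov's inequality gives $|F^{(j)}(1)|\le(n^2/\delta)^j\max_{[1-\delta,1+\delta]}|F|$. The lemma follows, because $2\sum_j1/j!<6$.
\end{proof}

\subsection{Closing by marked periodic words}\label{sec2.3}

We extend a periodic word $c=c_1\dotsm c_N$ to the $N$-periodic sequence $(c_p)_{p\in\mathbb{Z}}$. We call $c=yw$ \emph{marked by} $y$ if, in this sequence, $y$ occurs as a contiguous block only at the starting positions $p\equiv1\pmod N$.

\begin{lemma}\label{lem:mark}
Suppose that the graph of $\mathbb{A}$ is strongly connected and is not a single cycle. Then there is $C_{\mathbb{A}}$ such that every admissible word $w$ of sufficiently large length $n$ extends to a periodic word $yw$ marked by $y$, with $2\le|y|\le C_{\mathbb{A}}\log n$. For unconstrained switching this holds for all $n\ge4$, with $|y|=\lfloor\log_2n\rfloor+2\le n$.
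\end{lemma}

\begin{proof}
Some vertex has two successors, so it is the base of two closed paths with different first steps. Concatenating them in the two possible orders gives two distinct closed paths of equal length. Concatenate $\lfloor\log_2n\rfloor+2$ of these in all possible ways, and add connecting paths from $w_n$ and to $w_1$. This gives more than $2n$ words $y$, all of one length $k\in[2,C_{\mathbb{A}}\log n]$, such that $yw$ is periodic. For unconstrained switching, take instead all words of length $k=\lfloor\log_2n\rfloor+2$.

We may assume $k\le n$. Put $N=k+n$. If $c=yw$ is not marked by $y$, there is an integer $h$ with $0<|h|\le N/2$ and
\begin{equation*}
y_j=c_{j+h}\qquad(1\le j\le k).
\end{equation*}
For given $h$ and $w$ these equations determine $y$. Indeed, let $h>0$. Since $k+h\le N$, the letter $c_{j+h}$ is either a letter of $w$ or a later letter of $y$, so we can solve for $y_k,y_{k-1},\dotsc$ in turn. The case $h<0$ is symmetric. Hence at most $N\le2n$ of our words fail.
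\end{proof}

\subsection{A closing inequality}\label{sec2.4}

Fix a periodic word $c=yw$ marked by $y$, and write
\begin{equation*}
k=|y|,\qquad n=|w|,\qquad N=k+n,\qquad m=4N^5,\qquad\kappa=\frac1{16(m+2)^2}.
\end{equation*}
Assume that $2\le k\le n$ and $n\ge4$. Let $\cU$ be the set of contiguous blocks of $(c_p)_{p\in\mathbb{Z}}$ of length at most $n$, including the empty word. These words are admissible, and $\#\cU\le N^2$.

\begin{defn}
An \emph{$m$-pair} $(Y,Z)$ consists of a closed subspace $Y\subset X$ of codimension at most $m$ and a subspace $Z\subset X$ of dimension at most $m$. A \emph{probe} for $(Y,Z)$ is a convex combination of at most $3N^2$ functionals on $\mathcal{B}(X)$ of the form
\begin{equation}\label{eq:probe}
T\mapsto f(Te),\qquad e\in Y,\quad f\in X^*,\quad f|_Z=0,\quad\|e\|\le1,\quad\|f\|\le1.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:probe}
If $\dim X>2m$, then every $m$-pair has a probe $\tau$ with $|\tau(I)|\ge\kappa$.
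\end{lemma}

\begin{proof}
Let $P$ be a projection onto $Z$ with $\|P\|\le m$. Choose a unit vector $e\in Y\cap\ker P$ and $g\in X^*$ with $\|g\|=g(e)=1$. Take $f=g\circ(I-P)/(m+1)$.
\end{proof}

The following estimate is the main step in the proofs of all our theorems.

\begin{theorem}[Closing inequality]\label{thm:closing}
Let $\lambda\in\mathbb{R}$, $\eta\ge0$ and $\Gamma\ge1$. Suppose that
\begin{enumerate}
\item[$\mathrm{(i)}$] $\|A_u\|\le e^{-\lambda(n-|u|)}\|A_w\|$ for all $u\in\cU$;
\item[$\mathrm{(ii)}$] every $m$-pair has a probe $\tau$ with $|\tau(I)|\ge\kappa$ and $|\tau(A_u)|\le\Gamma e^{(\lambda+\eta)|u|}$ for all $u\in\cU$.
\end{enumerate}
Then for $0<\eps\le1$, with an absolute constant $C_0$,
\begin{equation*}
\|A_w\|\le R_\eps(c)\exp\Big\{C_0\Big(\eta n+\sqrt{nk\log(n\Gamma)}\,\log n\Big)\log\frac{nL}\eps\Big\}.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: independent probes.} Choose unit vectors $e_0\in X$ and $f_0\in X^*$ such that $\tau_0(T)=f_0(Te_0)$ satisfies $|\tau_0(A_w)|\ge\|A_w\|/2$. Let $Q$ be a projection onto $\operatorname{span}\{A_ue_0\colon u\in\cU\}$ with $\|Q\|\le N^2$.

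We choose $\tau_1,\dotsc,\tau_{k-1}$ inductively. Let $e$ and $f$ range over the vectors and functionals used in $\tau_0,\dotsc,\tau_{j-1}$, and let $u$ range over $\cU$. Put
\begin{equation*}
Y_j=\bigcap_u\ker(QA_u)\cap\bigcap_{u,f}\ker(f\circ A_u),\qquad Z_j=\operatorname{span}\{A_ue\}.
\end{equation*}
Both $\operatorname{codim}Y_j$ and $\dim Z_j$ are at most $N^4+3kN^4\le m$. Let $\tau_j$ be a probe for $(Y_j,Z_j)$ given by (ii).

For each $1\le j<k$, select any one of the pairs $(e_j,f_j)$ used in $\tau_j$. By construction, for all $u\in\cU$ and $0\le i,j<k$,
\begin{equation}\label{eq:orth}
f_i(A_ue_j)=0\quad\text{if }i\ne j,\qquad\qquad QA_ue_j=0\quad\text{if }j\ne0.
\end{equation}

\emph{Step 2: the perturbation.} Read the indices of $e_j$ and $f_j$ modulo $k$, and put $\delta=\eps/(2LN^2)$. For real $s,t\in[-\delta,\delta]$ define
\begin{equation*}
\tilde A_i=A_i(I+sQ),\qquad B_i=\tilde A_i+t\sum_{\substack{1\le j\le k\\y_j=i}}e_j\otimes f_{j-1}.
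\end{equation*}
Then $\B\in\cN_\eps(\A)$, and every $B_i-A_i$ has rank at most $2N^2$. Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:trbound}
|\tr(B_c-A_c)|\le4\pi N^4R_\eps(c).
\end{equation}
Prefixes of words in $\cU$ belong to $\cU$. So the choice of $Q$ and (\ref{eq:orth}) show that, for $u\in\cU$,
\begin{equation}\label{eq:dilate}
\tilde A_ue_0=(1+s)^{|u|}A_ue_0,\qquad\tilde A_ue_j=A_ue_j\quad(1\le j<k).
\end{equation}

\emph{Step 3: the coefficient of $t^k$.} A term of degree $k$ in the expansion of $B_c$ in powers of $t$ is obtained by choosing $k$ positions of $c$ and one rank-one summand at each. Let $j_1,\dotsc,j_k$ be the indices of these summands in order of position, and put $j_{k+1}=j_1$. Let $v_l\in\cU$ be the word strictly between the $l$th chosen position and the next one in cyclic order. The trace of the term is
\begin{equation*}
t^k\prod_{l=1}^kf_{j_{l+1}-1}\big(\tilde A_{v_l}e_{j_l}\big).
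\end{equation*}
By (\ref{eq:orth}) and (\ref{eq:dilate}), it vanishes unless $j_{l+1}\equiv j_l+1\pmod k$ for all $l$. In that case every index is used once, in cyclic order.

The remaining terms therefore correspond bijectively to \emph{placements} of $y$, by which we mean integer tuples $(p_1,\dotsc,p_k)$ with
\begin{equation*}
1\le p_1\le N,\qquad p_1<\dotsb<p_k<p_1+N,\qquad c_{p_j}=y_j\quad(1\le j\le k).
\end{equation*}
For a placement and $1\le j<k$, let $u_j$ be the word strictly between $p_j$ and $p_{j+1}$. Let $u_0$ be the word strictly between $p_k$ and $p_1+N$. Then $\sum_j|u_j|=n$, and the coefficient of $t^k$ in $\tr(B_c-A_c)$ is
\begin{equation}\label{eq:coef}
\sum_{\text{placements}}(1+s)^{|u_0|}\prod_{j=0}^{k-1}f_j(A_{u_j}e_j).
\end{equation}
The trace has degree at most $N$ in $t$. By (\ref{eq:trbound}) and Markov's inequality, the modulus of (\ref{eq:coef}) is at most $4\pi N^4(N^2/\delta)^kR_\eps(c)$.

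This holds for every selection of pairs in Step~1. Average over the selections, using the products of their convex weights. We find that the polynomial
\begin{equation*}
F(z)=\sum_{\text{placements}}z^{|u_0|}\prod_{j=0}^{k-1}\tau_j(A_{u_j})=\sum_{g=0}^na_gz^{n-g}
\end{equation*}
satisfies
\begin{equation}\label{eq:F}
\max_{1-\delta\le z\le1+\delta}|F(z)|\le4\pi N^4(N^2/\delta)^kR_\eps(c).
\end{equation}

\emph{Step 4: the leading coefficient.} A placement with $|u_0|=n$ is a contiguous occurrence of $y$. Since $c$ is marked, there is exactly one, and it has $u_0=w$. Thus
\begin{equation*}
|a_0|=|\tau_0(A_w)|\prod_{j=1}^{k-1}|\tau_j(I)|\ge\kappa^k\|A_w\|.
\end{equation*}
There are at most $N^k$ placements. So (i) and (ii) give
\begin{equation*}
|a_g|\le N^k\cdot e^{-\lambda g}\|A_w\|\cdot\Gamma^{k-1}e^{(\lambda+\eta)g}\le|a_0|\,(N\Gamma/\kappa)^ke^{\eta g}.
\end{equation*}
Apply Lemma~\ref{lem:poly} with $q=\lceil k\log(N\Gamma/\kappa)\rceil$. Together with (\ref{eq:F}) it yields
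\begin{equation*}
\|A_w\|\le24\pi N^4\Big(\frac{N^2}{\kappa\delta}\Big)^k\Big(\frac{2n^2}\delta\Big)^{\eta n+4\sqrt{nq}\log n}R_\eps(c).
\end{equation*}
Since $N\le2n$, we have $q=O(k\log(n\Gamma))$, and the numbers $N$, $1/\kappa$ and $1/\delta$ are bounded by a fixed power of $nL/\eps$. Also $k\le\sqrt{nk}$. This gives the stated inequality.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:formula} and \ref{thm:main}}\label{sec2.5}

To obtain (i) we choose $w$ at a record value of a weighted norm, much as with the leading operators in \cite{ST00,ST08}. The factor $\log(nL/\eps)$ in Theorem~\ref{thm:closing} requires $\eta=o(1/\log n)$, so the scale must also be chosen with care.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The right-hand side is at most $\jsr(\A)$, because $\gsr\le\jsr$ and $\jsr$ is upper semicontinuous. For the converse we may assume $\jsr(\A)>0$ and, after scaling, $\jsr(\A)=1$. We must prove that
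\begin{equation}\label{eq:goal}
\sup_{c\ \mathrm{periodic}}R_\eps(c)^{1/|c|}\ge1\qquad\text{for every }\eps\in(0,1].
\end{equation}
In finite dimension this follows from (\ref{eq:bw}), a complex space being regarded as a real one. So let $\dim X=\infty$.

An admissible word splits into at most $K$ blocks, each lying in one strongly connected component of the graph of $\mathbb{A}$. Hence some component containing a cycle has joint spectral radius $1$, and we may discard all other letters. If this component is a single cycle $c$, then $\rho(A_c)=1$ by Gel'fand's formula. So we may assume that Lemma~\ref{lem:mark} applies.

Put $h(n)=\frac1n\log M(n)\ge0$. Define scales by
\begin{equation*}
n_1=3,\qquad\ell_j=\log n_j,\qquad n_{j+1}=n_j\lceil\ell_j\rceil^8.
\end{equation*}
Since $n_j$ divides $n_{j+1}$, the differences $\theta_j=h(n_j)-h(n_{j+1})$ are nonnegative, and they have a finite sum. From $\ell_{j+1}\le\ell_j+8\log(\ell_j+1)$ we get $\ell_j=O(j\log j)$, so $\sum_j1/\ell_j=\infty$. Therefore $\theta_j\ell_j\to0$ along a subsequence. Let $j\to\infty$ along it, and set
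\begin{equation*}
\eta=2\theta_j+\ell_j^{-2},\qquad\lambda=h(n_j)-\eta,\qquad\Gamma=L^{n_j}.
\end{equation*}
Then $\eta\ell_j\to0$. By submultiplicativity,
\begin{equation}\label{eq:upper}
M(l)\le\Gamma e^{(\lambda+\eta)l}\qquad(l\ge0).
\end{equation}

Let $n$ maximize $M(n)e^{-\lambda n}$ on $\{0,\dotsc,n_{j+1}\}$. Then
\begin{equation*}
e^{\eta n_{j+1}/2}\le M(n_{j+1})e^{-\lambda n_{j+1}}\le M(n)e^{-\lambda n}\le L^{n_j}e^{\eta n}.
\end{equation*}
So $n\ge n_{j+1}/2-n_j\ell_j^2\log L\ge n_{j+1}/3$ for large $j$. Take an admissible word $w$ of length $n$ with $\|A_w\|=M(n)\ge1$, and extend it to a marked word $c=yw$ by Lemma~\ref{lem:mark}.

Condition (i) of Theorem~\ref{thm:closing} holds by the choice of $n$. Condition (ii) follows from Lemma~\ref{lem:probe} and (\ref{eq:upper}), since probes have norm at most $1$. With constants depending only on $\mathbb{A}$, $L$ and $\eps$, we have
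\begin{equation*}
k=O(\ell_j),\qquad\log(nL/\eps)=O(\ell_j),\qquad\frac{\log(n\Gamma)}n=O(\ell_j^{-8}).
\end{equation*}
The closing inequality now gives
\begin{equation*}
\frac1n\log R_\eps(c)\ge-O\big(\eta\ell_j+\ell_j^{-3/2}\big),
\end{equation*}
and the right-hand side tends to $0$. As $|c|\ge n$, this proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\jsr(\A)<1$, then $\gsr\le\jsr<1$ near $\A$. Conversely, let $\eps$ be as in Definition~\ref{def:robust}, and choose $\alpha>1$ with $\|\alpha\A-\A\|\le\eps/2$. Then $\gsr\le1$ on $\cN_{\eps/2}(\alpha\A)$. Theorem~\ref{thm:formula} gives $\alpha\jsr(\A)\le1$.
\end{proof}

\section{Periodic laws of polynomially bounded period}\label{sec3}

In this section the switching is unconstrained, and we prove Theorem~\ref{thm:finite}.

\subsection{Probes without transient growth}\label{sec3.1}

The selection of scales in Section~\ref{sec2.5} was needed because $M(n)$ may be very large although $\jsr(\A)=1$. We now find probes that do not see this growth. We keep the notation of Section~\ref{sec2.4}.

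\begin{lemma}\label{lem:quiet}
Let the switching be unconstrained, let $\jsr(\A)\le1$, and let $\dim X>12N^6\log(eL)$. Then every $m$-pair has a probe $\tau$ with $|\tau(I)|\ge\kappa$ and $|\tau(A_u)|\le1$ for all $u\in\cU$.
\end{lemma}

\begin{proof}
Fix an $m$-pair $(Y,Z)$. Let $\mathcal{C}\subset\mathbb{K}^{\cU}$ be the convex hull of the vectors $(f(A_ue))_{u\in\cU}$, with $e$ and $f$ as in (\ref{eq:probe}). By Carath\'eodory's theorem, every point of $\mathcal{C}$ comes from a probe. So it suffices to show that $\mathcal{C}$ meets the open convex set
\begin{equation*}
\mathcal{D}=\{\xi\colon\operatorname{Re}\xi_\varnothing>\kappa,\ \text{ and }|\xi_u|<1\text{ for }u\ne\varnothing\}.
\end{equation*}

Suppose that it does not. Then there is $\beta\ne0$ with
\begin{equation*}
0\le\sup_{\xi\in\mathcal{C}}\operatorname{Re}\sum_u\beta_u\xi_u\le\inf_{\xi\in\mathcal{D}}\operatorname{Re}\sum_u\beta_u\xi_u.
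\end{equation*}
The infimum is finite, so $\beta_\varnothing$ is real and nonnegative, and the infimum equals $\kappa\beta_\varnothing-\sum_{u\ne\varnothing}|\beta_u|$. Hence $\beta_\varnothing>0$, and we normalize it to $1$. With $S=\sum_u\beta_uA_u$ we obtain
\begin{equation}\label{eq:sep}
\sum_{u\ne\varnothing}|\beta_u|\le\kappa,\qquad|f(Se)|\le\kappa\quad\text{for all $e,f$ as in (\ref{eq:probe})}.
\end{equation}
All concatenations of words are admissible, so $\|(S-I)^l\|\le\kappa^l\max_{j\le lN}M(j)$. Since $\jsr(\A)\le1$, this gives $\rho(S-I)\le\kappa$. Thus $S$ is invertible, and $\|S^{-l}\|\le2^l$ for large $l$. Also $\|S\|\le2L^N$.

Let $P_1$ be a projection with kernel $Y$ and $P_2$ a projection onto $Z$, both of norm at most $m+1$. By (\ref{eq:sep}), the operator $S_0=(I-P_2)S(I-P_1)$ has norm at most $\kappa(m+2)^2=1/16$. The operator $S-S_0$ has rank at most $2m$ and norm at most $3L^N$.

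Let $\mathbb{B}$ be the unit ball of $X$. The usual volume estimate in real dimension at most $4m$ shows that $(S-S_0)\mathbb{B}$ is covered by $J\le(97L^N)^{4m}$ balls of radius $1/16$. So $S\mathbb{B}$ is covered by $J$ balls of radius $1/8$. By induction, $S^l\mathbb{B}$ is covered by $J^l$ balls of radius $8^{-l}$. Applying $S^{-l}$, we cover $\mathbb{B}$ by $J^l$ balls of radius $4^{-l}$ for all large $l$. Hence $X$ has finite dimension, and comparing volumes gives $4^{\dim X}\le J$. Since $N\ge6$,
\begin{equation*}
\dim X\le3m(5+N\log L)\le12N^6\log(eL),
\end{equation*}
contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec3.2}

For spaces too small for Lemma~\ref{lem:quiet} we use the following result.

\begin{lemma}[{Breuillard \cite[Theorem~5]{Bre}}]\label{lem:bre}
Let $\mathcal{S}$ be a bounded set of complex $d\times d$ matrices with joint spectral radius $1$. Then for some $1\le j\le2d^3$ there is a product $T$ of $j$ elements of $\mathcal{S}$ with $\rho(T)^{1/j}\ge2^{-8}d^{-5}$.
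\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $x=2L/\eps\ge2$ and $\eps'=1/(2x)$. Assume the hypothesis of the theorem, with $C$ to be fixed below, and suppose that $r=\jsr(\A)\ge1$. Note that $r\le L$. If $\B\in\cN_{\eps'}(\A/r)$, then
\begin{equation*}
\|(1+1/x)r\B-\A\|\le L/x+2L\eps'=\eps.
\end{equation*}
So $\rho(B_c)\le(1+1/x)^{-|c|}$ for $1\le|c|\le x^C$. After replacing $\A$ by $\A/r$, we therefore have $\jsr(\A)=1$, $\|A_i\|\le L$ and
\begin{equation}\label{eq:margin}
R_{\eps'}(c)\le e^{-|c|/(2x)}\qquad(1\le|c|\le x^C).
\end{equation}
Let $\gamma\ge2$ be a large absolute constant, and put
\begin{equation*}
\nu=\lceil x^\gamma\rceil,\qquad\eta=\nu^{-1/2},\qquad d_0=12(2\nu^2)^6\log(eL),\qquad l=\lfloor2x\log(2^8d_0^5)\rfloor+1.
\end{equation*}
Since $L\le x$, we can choose $C$, depending only on $\gamma$, so that $2\nu^2\le x^C$ and $2d_0^3l\le x^C$.

\emph{Case 1: $\dim X>d_0$.} Let $n$ maximize $M(n)e^{\eta n}$ on $\{0,\dotsc,\nu^2\}$. Then $(eL)^n\ge M(n)e^{\eta n}\ge e^{\eta\nu^2}$. As $\log(eL)\le x\le\sqrt\nu$, it follows that $n\ge\nu$. Take $w$ of length $n$ with $\|A_w\|=M(n)\ge1$. By Lemma~\ref{lem:mark} it extends to a marked word $c=yw$ with $k=O(\log\nu)$ and $N\le2\nu^2$.

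Theorem~\ref{thm:closing} applies with $\lambda=-\eta$ and $\Gamma=1$. Indeed, (i) holds by the choice of $n$, and (ii) is Lemma~\ref{lem:quiet}. We have $\nu\le n\le\nu^2$ and $L/\eps'\le x^2\le\nu$. So the closing inequality and (\ref{eq:margin}) give
\begin{equation*}
\frac1{2x}\le C_1\nu^{-1/2}\log^3\nu\le C_2x^{-\gamma/4},
\end{equation*}
where $C_1$ and $C_2$ are absolute and do not depend on $\gamma$. We fix $\gamma$ so large that this fails for every $x\ge2$.

\emph{Case 2: $\dim X\le d_0$.} Apply Lemma~\ref{lem:bre} to $\{A_w\colon|w|=l\}$, complexified if necessary. We obtain a word $c$ of length $jl\le2d_0^3l$ with
\begin{equation*}
\rho(A_c)\ge(2^8d_0^5)^{-j}>e^{-jl/(2x)}.
\end{equation*}
This contradicts (\ref{eq:margin}).

Both cases are impossible, so the original tuple has $\jsr(\A)<1$.
\end{proof}

\section{Robust periodic stability of switched linear ODE}\label{sec4}

We deduce Theorem~\ref{thm:ode} by applying Theorem~\ref{thm:finite} to the Euler scheme of (\ref{eq:ode}). The return to continuous time is the uniformization argument familiar from Markov chains.

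\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Assume (a), and let $\|\B-\A\|\le\eps$. Variation of constants and Gronwall's inequality give $\|\Phi_{\B,\sigma}(t)\|\le De^{-(\alpha-D\eps)t}$. So (b) holds for $\eps<\alpha/D$. It is clear that (b) implies (c).

Assume (c). Put $E_i=I+hA_i$, so that $\|E_i\|\le2$, and let $\|\E'-\E\|\le h\eps/2$. Then $\|E_i'-I\|\le2hL\le1/4$, and we may define $B_i=h^{-1}\log E_i'$ by the power series. Since $\|\log(I+T)-T\|\le\|T\|^2$ for $\|T\|\le1/2$,
\begin{equation*}
\|B_i-A_i\|\le\eps/2+4hL^2=\eps.
\end{equation*}
As $E_i'=e^{hB_i}$, condition (c) gives $\rho(E_c')<1$ for $1\le|c|\le(2L/\eps)^{6C}$. Moreover,
\begin{equation*}
\frac{2\cdot2}{h\eps/2}=\frac{64L^2}{\eps^2}\le(2L/\eps)^6.
\end{equation*}
So Theorem~\ref{thm:finite} applies to $\E$, with norm bound $2$ and perturbation size $h\eps/2$. It gives $D>0$ and $0<\gamma<1$ with $\|E_w\|\le D\gamma^{|w|}$ for all words $w$.

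The function $\Psi(t)=e^{t/h}\Phi_{\A,\sigma}(t)$ solves $\dot\Psi=h^{-1}E_{\sigma(t)}\Psi$. Hence
\begin{equation*}
\Psi(t)=\sum_{n\ge0}h^{-n}\int_{0<t_1<\dotsb<t_n<t}E_{\sigma(t_n)}\dotsm E_{\sigma(t_1)}\,dt_1\dotsm dt_n,
\end{equation*}
and $\|\Psi(t)\|\le De^{\gamma t/h}$. This is (a) with $\alpha=(1-\gamma)/h$.
\end{proof}

\section{Concluding remarks}

For bounded operators, all periodic products may be nilpotent while the joint spectral radius is positive. Theorem~\ref{thm:formula} shows that the missing growth always appears along periodic laws after an arbitrarily small perturbation of finite rank. The finite-dimensional proof in \cite{Dai} relies on the recurrence of Oseledets subspaces. Our proof uses the spare dimensions of $X$ instead, to recognize one position in a periodic word.

Three limitations remain. First, the rank of our perturbations grows with the period, and we do not know whether bounded rank suffices. Second, the polynomial bound of Theorem~\ref{thm:finite} is proved only for unconstrained switching, because Lemma~\ref{lem:quiet} concatenates words freely. Third, Theorem~\ref{thm:ode} requires bounded coefficients, so it does not cover general switched semigroups such as those studied in \cite{HS}.

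\end{document}
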